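# Cascades for Learning Warm-Start Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm-start solver runs faster when it is started near the solution. We study how to learn starting points online when the instances come from $k$ drifting streams that are interleaved in an unknown way. Blum and Srinivas showed that the optimal competitive ratio against $k$ moving predictions lies between $\Omega(k)$ and $O(k^2)$. Their lower bound is the price of sharing a processor among $k$ runs. We ask what learning itself costs, by competing with the best *portfolio* in hindsight, which gives each stream its own solver and its own share of the processor. Suppose that running time is the $p$-th power of a distance. We show that the optimal ratio is constant for $p<1$, is $(\log k)^{\Theta(1)}$ for $p=1$, and is infinite for $p>1$. For $p=1$ and a single solver, a deterministic algorithm has ratio $O((\log\log k)^2)$ against arbitrary shares and a constant ratio against equal shares. The last case closes the gap of Blum and Srinivas at $\Theta(k)$. The algorithms know neither $k$, the shares, nor the solver suited to each stream. The main tool resembles one from unsupervised sequential selection: a cascade of candidates, screened by a one-sided test on pairwise disagreements.

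## 1. Introduction

Many solvers accept a prediction of the solution and run in time governed by its error. The relevant error depends on the solver. For matching, there are bounds in the $\ell_1$ error (Dinitz et al., 2021), the $\ell_0$ error (Chen et al., 2022) and the $\ell_\infty$ error (Sakaue and Oki, 2022). The dependence on the error also varies. The standard iteration bound is quadratic in the initial distance for gradient descent, and linear for its accelerated version.

When instances arrive in sequence, predictions can be learned. Khodak et al. (2022) compete with the best fixed prediction. Blum and Srinivas (2025) compete with $k$ moving predictions, for one solver with linear running time. Counting solver time, they obtain the ratio $O(k^2)$ for known $k$ by a reduction to the $k$-server problem. They also obtain $O(k^4\ln^2k)$ without knowing $k$ and with all overhead counted, and they show that $\Omega(k)$ is necessary. The deterministic $k$-server ratio is exactly $k$ (Coester et al., 2026), so the reduction cannot improve on $k^2$ deterministically. With the randomized algorithm announced by OpenAI (2026), it gives $O(k\log^2k)$ for known $k$ against an oblivious adversary.

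That benchmark runs only the correct prediction on each day, which is why a factor $k$ is lost. It also treats all streams alike, although a fast-moving stream deserves more processor time than a nearly static one. We therefore use a benchmark that pays for sharing the processor, but chooses the shares and the solvers in hindsight. We call this the *Warm-Start Portfolio* (WSP) problem. Server reductions now lead to the weighted and generalized $k$-server problems, whose ratios are at least exponential in $k$ even with randomization (Ayyadevara and Chiplunkar, 2021). Work on algorithm portfolios (Huberman et al., 1997; Streeter and Golovin, 2008) divides time among a fixed set of heuristics, and does not track moving starting points.

Our view of the problem draws on Verma, Hanawal and Hemachandra (2020), who build on Hanawal et al. (2017). In their problem, arms form a cascade with known costs $C_i$ and unobservable losses $\gamma_i$, which are distances to a hidden truth. Pairwise disagreements are observable, and they bound the differences of losses. Under a weak dominance assumption, a one-sided scan of the disagreements finds the minimizer of $C_i+\gamma_i$.

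Past solutions have the same structure. Their distances to today's solution are hidden, but their distances to one another are known. We cannot assume weak dominance, but we are free to choose the costs. We maintain them so that a one-sided scan always leaves only a few arms. The contributions are as follows.

- For linear running time, Section 4 gives an $O(\log^2k)$-competitive algorithm against all portfolios. With one solver it is deterministic and $O((\log\log k)^2)$-competitive. As a special case, it attains the optimal $O(k)$ ratio in solver time in the model of Blum and Srinivas, for all $k$ at once.
- For sublinear running time, Section 4 gives a constant ratio against all portfolios.
- Section 5 proves a lower bound of $\Omega(\log k/\log\log k)$ for linear running time with several solvers. It also shows that no finite ratio exists for superlinear running time, even when $k=2$.

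Several standard ideas are also used. Raising all costs uniformly follows the caching algorithms of Young (2002). Unknown parameters are handled by weighted majority (Littlestone and Warmuth, 1994). The sublinear algorithm uses multiplicative updates as in online set cover (Alon et al., 2009). The derandomization is a covering argument from Federer (1969, §2.10.24). We prove everything that we use.

## 2. Problem Setting

Let $X$ be a set of solutions with a default point $S_0$. There are $m$ solvers, and solver $a\in[m]$ has a known pseudometric $d_a$ on $X$. An exponent $p>0$ is fixed. A *run* $(a,P,r)$ starts solver $a$ at $P\in X$ and gives it time $r\ge1$. It costs $r$, and it *succeeds on* $x$ if $d_a(P,x)^p\le r$.

> **Learning with a WSP instance.** For each day $t=1,\dots,T$:
> 1. The **environment** fixes a hidden solution $S_t\in X$.
> 2. The **learner** performs runs until one succeeds on $S_t$. A failed run reveals nothing else.
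> 3. **Feedback and cost:** the learner observes $S_t$ and pays for all its runs.

We write $\mathrm{Cost}$ for the total payment, so only solver time is counted. Throughout, $\log$ has base 2.

A *portfolio* has $k$ threads. Thread $j$ has a solver $a_j$ and a share $w_j>0$, with $\sum_jw_j\le1$. Each day $t$ is assigned to a thread $j(t)$. Let $t^-$ be the previous day assigned to that thread, or $0$ if there is none. Define

$$
\delta_t=d_{a_{j(t)}}(S_{t^-},S_t),\qquad L_j=\sum_{t:\,j(t)=j}(1+\delta_t^p),\qquad V=\sum_{j=1}^k\frac{L_j}{w_j}. \tag{1}
$$

Thus $V$ is the time taken when the threads run side by side at rates $w_j$, each starting from its own last solution, until the assigned thread finishes. Note that $V\ge T$. The cost of a cold start with all solvers is at most

$$
D=m\,\max_t\min_a\big(1+d_a(S_0,S_t)^p\big).
$$

An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{Cost}]\le\rho V+\beta D$ for every sequence and every portfolio. Here $\rho$ and $\beta$ may depend only on $k$, $m$ and $p$.

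**Remark 1.** Equal shares give $V=k\sum_jL_j$. By Cauchy–Schwarz, the best shares give $V=(\sum_j\sqrt{L_j})^2$. If $L_j=L/j^2$, these values are $\Theta(kL)$ and $\Theta(L\log^2k)$.

**Remark 2.** Blum and Srinivas take $m=p=1$. They charge $k$ trajectories for their movement, and on each day for the distance from $S_t$ to the nearest trajectory, which is at least 1 by convention. Start the trajectories at $S_0$ and assign each day to the nearest one. The triangle inequality bounds $\sum_jL_j$ by three times their cost. Hence a bound $O(k)\sum_jL_j$ is an $O(k)$ ratio in their model.

## 3. Conditions for Finding the Hidden Solution

**Definition 1 (Cascade).** A cascade of integer capacity $n\ge1$ in a pseudometric $d$ is a finite list of arms $(P_i,C_i)\in X\times[0,\infty)$, ordered by cost. Initially its only arm is $(S_0,0)$. The least total cost at a point $x$ is

$$
\phi(x)=\min_i\{C_i+d(P_i,x)\}.
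$$

The cascade changes only through *refunds*. A refund of $b\in(0,\phi(x)]$ at $x$ inserts the arm $(x,\phi(x)-b)$ and then raises every cost by $b/n$.

The function $\phi$ is nonnegative and 1-Lipschitz. A refund replaces it by a function $\phi'$ with

$$
\phi'\le\phi+b/n\ \text{ everywhere},\qquad \phi'(x)=\phi(x)-b+b/n. \tag{2}
$$

### 3.1 Arm Selection

When $x$ is hidden, the arm attaining $\phi(x)$ cannot be identified. The following test uses only distances between arms.

**Definition 2 (One-sided test).** For $y>0$, scan the arms of cost at most $y$ in order. Keep an arm if its distance to every arm already kept is at least $4y$. The kept points form the *shortlist* $N(y)$.

**Lemma 1.** *After any sequence of refunds, $|N(y)|\le2n$ for every $y>0$. If $\phi(x)\le y$, then $x$ is within distance $5y$ of a point of $N(y)$.*

*Proof.* If $\phi(x)\le y$, then $x$ is within $y$ of an arm of cost at most $y$. That arm is within $4y$ of a kept arm, which proves the second claim.

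For the first, fix any points $x_1,\dots,x_q$ at pairwise distance at least $4y$. We show by induction on the refunds that

$$
U=\sum_{l=1}^q\big(2y-\phi(x_l)\big)^+\le2ny.
$$

No point is at distance less than $2y$ from two of the $x_l$. So initially at most one term is positive, and $U\le2y$.

Consider a refund of $b$ at $x$. The inserted arm gives $x_l$ the value $\phi(x)-b+d(x,x_l)$. This is at least $\phi(x_l)-b$, and it is at least $d(x,x_l)$. The insertion therefore changes at most one term, and by at most $b$.

Now raise the costs. If at least $n$ terms remain positive, each of them has fallen by $b/n$, so $U$ is no larger than before the refund. Otherwise fewer than $n$ terms are positive, and each is at most $2y$. This completes the induction.

Apply the inequality to the points of the final shortlist. Each has $\phi\le y$ and contributes at least $y$, so there are at most $2n$ of them. ∎

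### 3.2 From Weighted Runs to Algorithms

**Definition 3 (Plan and forecaster).** A *plan* is a countable family of runs with nonnegative weights. Its *size* is the weighted sum of their costs. It *covers* $x$ if the runs that succeed on $x$ have total weight at least 1.

A *forecaster* maps $S_0,\dots,S_{t-1}$ deterministically to a plan $\Pi_{t,B}$ of size at most $B$, for each budget $B\in\{1,2,4,\dots\}$. Its loss is

$$
\mathrm{Loss}=\sum_{t=1}^T\sum_{B<D}B\cdot\mathbf 1\{\Pi_{t,B}\text{ does not cover }S_t\}.
$$

**Lemma 2.** *Take countably many forecasters $\theta$, with priors $\pi_\theta>0$ summing to at most 1. There is an algorithm such that, for every sequence and every $\theta$,*

$$
\mathbb E[\mathrm{Cost}]\le20T+120\,\mathrm{Loss}(\theta)+320\,D\ln(1/\pi_\theta).
$$

*If $m=p=1$ and all plans are finite, the algorithm can be made deterministic.*

The algorithm mixes the plans, samples runs according to their weights, and doubles the budget after each failure. It does not need to know $D$. The proof is in Appendix A.

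## 4. Cascade based Algorithm for WSP

We first take $p=1$. The learner never observes which thread owns a day. A refund to every thread would help the owner, but the resulting increases in cost would add up over all threads.

We therefore keep several cascades for each kind of thread, with geometrically growing capacities. A large cascade receives little weight in the search, and a refund in it raises costs only slightly. The failure of the search will certify that these increases have a small sum.

### 4.1 Algorithm: WSP-Cascade

A *profile* $\theta$ is a list of $G$ groups $(a_g,w_g,n_g)$. Here $a_g\in[m]$, $w_g=2^{-i_g}$ and $n_g=2^{\nu_g}$ for integers $i_g,\nu_g\ge0$, and $\sum_gn_gw_g\le2$. Group $g$ stands for up to $n_g$ threads with solver $a_g$ and share $w_g$.

Put $H=\lceil\log G\rceil$, and let $Q$ be the least power of two that is at least $120(H+1)$. A *scale* is a number $y=2^i$ with $i\in\mathbb Z$. Group $g$ is *active* at scale $y$ if $w_gy\ge1$.

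> **Forecaster for the profile $\theta$**
>
> For each $g\in[G]$ and $\tau\in\{0,\dots,H\}$, keep a cascade of capacity $6\cdot2^\tau n_g$ in the pseudometric $d_{a_g}/w_g$. Write $\phi_{g,\tau}$ for its function and $N_{g,\tau}$ for its shortlists. On day $t$:
>
> 1. For each budget $B$, put $y=B/Q$. The plan contains the run $(a_g,P,5w_gy)$ with weight $2^{-\tau}$, for every active $g$, every $\tau$ and every $P\in N_{g,\tau}(y)$.
> 2. After observing $S_t$, define
> $$F_t(y)=\sum_{g\text{ active at }y}\ \sum_{\tau=0}^H2^{-\tau}\,\mathbf 1\{\phi_{g,\tau}(S_t)\le y\}.$$
> Let $y_t$ be the largest scale with $F_t(y_t)<1$.
> 3. For each $g$ active at $y_t$, let $\tau_g$ be the largest $\tau$ with $\phi_{g,\tau}(S_t)>y_t$. Refund $y_t$ at $S_t$ in cascade $(g,\tau_g)$.

The function $F_t$ vanishes for $y<1$ and is at least 1 for large $y$, so $y_t$ exists. Since $F_t(y_t)<1$, every active group has $\phi_{g,0}(S_t)>y_t$. Hence $\tau_g$ exists and the refund is allowed.

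WSP-Cascade applies Lemma 2 to all profiles, with the priors

$$
\pi_\theta=2^{-G}\prod_{g=1}^G\frac1{m\,(i_g+1)(i_g+2)(\nu_g+1)(\nu_g+2)}. \tag{3}
$$

These sum to at most 1, because $\sum_{i\ge0}1/((i+1)(i+2))=1$.

### 4.2 Analysis

**Lemma 3.** *The plan at budget $B$ is finite and has size at most $B$. Moreover, $\mathrm{Loss}(\theta)\le2Q\sum_ty_t$.*

*Proof.* By Lemma 1, the size is at most

$$
\sum_{g,\tau}12\cdot2^\tau n_g\cdot2^{-\tau}\cdot5w_gy\le120(H+1)y\le B.
$$

If $g$ is active and $\phi_{g,\tau}(S_t)\le y$, then Lemma 1 gives a run of weight $2^{-\tau}$ from that cascade which succeeds on $S_t$. So the plan covers $S_t$ whenever $F_t(y)\ge1$, and this holds for all $y>y_t$. The remaining budgets sum to at most $2Qy_t$. ∎

The next lemma bounds the combined effect of one day's refunds.

**Lemma 4.** *On every day, $\sum_g2^{-\tau_g}\le3$, where the sum is over the groups active at $y_t$.*

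*Proof.* Groups with $\tau_g=H$ contribute at most $G2^{-H}\le1$. Any other active group has $\phi_{g,\tau_g+1}(S_t)\le y_t$, so it adds at least $2^{-\tau_g-1}$ to $F_t(y_t)$. Since $F_t(y_t)<1$, these groups contribute less than 2. ∎

Say that a portfolio *fits* $\theta$ if each thread $j$ can be placed in a group $g(j)$ with the same solver and share, with at most $n_g$ threads in group $g$.

**Lemma 5.** *If a portfolio of value $V$ fits $\theta$, then $\sum_ty_t\le2(H+1)V$.*

*Proof.* Let $z_j$ be the last solution assigned to thread $j$, initially $S_0$. The potential

$$
\Phi=\sum_{j=1}^k\sum_{\tau=0}^H\phi_{g(j),\tau}(z_j)
$$

is nonnegative and starts at zero. Fix a day $t$ and write $j=j(t)$.

First move $z_j$ to $S_t$. By the Lipschitz property, $\Phi$ increases by at most $(H+1)\delta_t/w_j$.

Next perform the refunds. By (2) and Lemma 4, the raised costs increase $\Phi$ by at most

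$$
\sum_{g\text{ active}}n_g\cdot\frac{y_t}{6\cdot2^{\tau_g}n_g}\le\frac{y_t}2.
$$

If $g(j)$ is active, its refund is made at $z_j=S_t$, and so it also lowers $\Phi$ by $y_t$. If $g(j)$ is inactive, then $y_t<1/w_j$. In both cases,

$$
\Phi_t-\Phi_{t-1}\le(H+1)\frac{1+\delta_t}{w_j}-\frac{y_t}2.
$$

Summing over $t$ and using (1) proves the lemma. ∎

We can now state the main upper bound.

**Theorem 1 (Linear running time).** *Let $p=1$. For any portfolio, let $G_*$ be the smaller of $m\lceil\log4k\rceil$ and the number of distinct pairs $(a_j,w_j)$. Then WSP-Cascade satisfies*

$$
\mathbb E[\mathrm{Cost}]\le C\log^2(2G_*)\,V+C\,G_*\log(m\log4k)\,D
$$

*for an absolute constant $C$. In particular, it is $O(\log^22k)$-competitive.*

*Proof.* Replace $w_j$ by the largest power of two $w_j'$ that is at most $(w_j+1/k)/2$. Then

$$
\sum_jw_j'\le1,\qquad w_j'>\frac{w_j}4,\qquad w_j'>\frac1{4k}. \tag{4}
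$$

The new portfolio has value at most $4V$, and its shares take at most $\lceil\log4k\rceil$ values. Group the threads by $(a_j,w'_j)$, and round each group size up to a power of two. This gives a profile $\theta$ with $G\le G_*$ groups, which the new portfolio fits.

Since $Q\le240(H+1)$, Lemmas 3 and 5 give $\mathrm{Loss}(\theta)\le3840(H+1)^2V$. Also $i_g,\nu_g\le\log4k$, so (3) gives $\ln(1/\pi_\theta)=O(G\log(m\log4k))$. Apply Lemma 2, with $T\le V$ and $H+1\le2\log(2G)$. The last claim follows from $G_*\le k$. ∎

**Corollary 1 (One solver).** *Let $m=p=1$. A single deterministic algorithm satisfies both of the following, for every $k$ and every assignment of the days to $k$ threads:*

$$
\mathrm{Cost}=O\Big((\log\log4k)^2\Big(\sum_j\sqrt{L_j}\Big)^2+D\log4k\cdot\log\log4k\Big),\qquad \mathrm{Cost}=O\Big(k\sum_jL_j\Big).
$$

*Proof.* Use the deterministic form of Lemma 2. For the first bound, discard unused threads, take $w_j\propto\sqrt{L_j}$, and use $G_*\le\lceil\log4k\rceil$. For the second, take equal shares, so that $G_*=1$. The additive term $O(D\log\log4k)$ is absorbed, because $D\le\sum_jL_j$ by the triangle inequality. ∎

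For $p<1$, a different forecaster removes the logarithms.

**Theorem 2 (Sublinear running time).** *Let $p<1$. There is an algorithm such that, for every portfolio,*

$$
\mathbb E[\mathrm{Cost}]\le C_pV+C\,k\log(2km)\,D.
$$

*Here $C$ is absolute and $C_p$ depends only on $p$.*

This forecaster treats each budget separately, with multiplicative updates. A step $\delta$ of a thread with share $w$ causes $O(\ln(1+\delta/(wy)^{1/p}))$ failures at scale $y$. Their costs are summable over the scales when $p<1$. The proof is in Appendix B.

**Discussion on optimality.** Section 5 shows that the benchmark $V$ cannot be beaten by more than a constant factor in the worst case. It also shows that a power of $\log k$ is necessary in Theorem 1. The optimal competitive ratios are as follows.

| Running time | Portfolios | Lower bound | Upper bound |
|---|---|---|---|
| $p<1$ | all | $\Omega(1)$ | $O_p(1)$ |
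| $p=1$ | one solver, equal shares | $\Omega(1)$ | $O(1)$ |
| $p=1$ | one solver, any shares | $\Omega(1)$ | $O((\log\log k)^2)$ |
| $p=1$ | all | $\Omega(\log k/\log\log k)$ | $O(\log^2k)$ |
| $p>1$ | one solver, $k=2$ | $\infty$ | none |

## 5. Hard Instances

The lower bounds hold for randomized algorithms that know $k$, the solvers and the shares. The sequences are drawn in advance.

We use a rooted tree $\mathcal T$ with its path metric. Every vertex has one child for each edge length $\ell>0$ and each label in $[0,1]$. A *fresh child* of $v$ at distance $\ell$ is one with an independent uniform label. For any fixed $P$, its distance from $P$ is almost surely $d(P,v)+\ell$.

**Fact 1.** *Suppose that, given the past, every run of cost $r$ succeeds with probability at most $r/\Lambda$. Then the expected cost of the day is at least $\Lambda/4$.*

*Proof.* Fix the learner's randomness. Its runs then form a fixed list, followed until the first success. The longest prefix of total cost at most $\Lambda/2$ succeeds with probability at most $1/2$. ∎

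**Proposition 1.** *Let $m=p=1$. For any shares summing to 1, there is a random sequence and a portfolio with those shares such that every algorithm has $\mathbb E[\mathrm{Cost}]\ge\mathbb E[V]/16$. The horizon can be arbitrarily large with $D$ bounded.*

*Proof.* Let $\Lambda=1/\min_jw_j\ge k$, and take $k$ children of the root $S_0$ at distance $\Lambda$. On each day, choose the $j$-th with probability $w_j$. Let $S_t$ be a fresh child of it at distance $w_j\Lambda$, and assign the day to thread $j$.

A run of cost $r<\Lambda$ can succeed for only one $j$, and it then needs $r\ge w_j\Lambda$. Fact 1 gives $\mathbb E[\mathrm{Cost}]\ge T\Lambda/4$. On the other hand, $\mathbb E[L_j]\le\Lambda+Tw_j(1+2w_j\Lambda)$. Hence $\mathbb E[V]\le4T\Lambda$ for large $T$. ∎

**Theorem 3 (Several solvers).** *Let $p=1$, let $n$ be even, and let $k=m=n^n$. There are pseudometrics for which every algorithm has competitive ratio at least $n/(384e^2)$, even against equal shares. This is $\Omega(\log k/\log\log k)$.*

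The construction hides the identities of the threads by $n$ nested shuffles. One movement of a thread then creates uncertainty at $n$ scales, and the learner pays for each scale separately. The proof is in Appendix C.

**Theorem 4 (Superlinear running time).** *For $p>1$, no algorithm has a finite competitive ratio on $\mathcal T$, even for $m=1$, $k=2$ and equal shares.*

*Proof.* Take a path $0,1,\dots,n$ with unit edges from the root, and put $R=n^{1/p}$. An epoch presents, in order:

1. the points $1,1,2,2,\dots,n,n$;
2. a fresh child, at distance $R$, of a uniformly random $u\in[n]$;
3. the points $u,u-1,\dots,0$, and then $n,n-1,\dots,0$.

One thread takes a copy of $1,\dots,u$, the fresh child, and the return from $u$. The other takes the remaining days. There are $O(n)$ days, and all steps have length at most 1 except for two of length $R$. So an epoch adds $O(n)$ to $V$.

On the day of the fresh child, a run of cost $r$ has radius $s=r^{1/p}$. It needs $s\ge R$, and it succeeds for at most $2s+1\le3s$ values of $u$. Its success probability is therefore at most $3s/n\le3r/(nR^{p-1})$.

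By Fact 1, every epoch costs $\Omega(n^{2-1/p})$ in expectation. Repeating independent epochs makes the term $\beta D$ negligible. The ratio is thus $\Omega(n^{1-1/p})$ for every $n$. ∎

## 6. Conclusion

The cost of learning a warm-start portfolio changes sharply at linear running time. It is constant below that point, polylogarithmic in $k$ at it, and unbounded above it. The linear case rests on cascades whose costs keep a one-sided disagreement test selective at every scale.

Three questions remain. With several solvers, the exponent of $\log k$ lies between 1 and 2. With one solver and unequal shares, we do not know whether the factor $(\log\log k)^2$ can be removed. Finally, we count only solver time. The forecaster for a fixed profile runs in polynomial time, but we do not bound the overhead by the solver time, as the $O(k^4\ln^2k)$ algorithm of Blum and Srinivas does.

---

# Supplementary Material

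## Appendix A. Proof of Lemma 2

**Mixing.** For each budget $B$, keep separate weights $\omega_\theta$, initially $\pi_\theta$, with total $\Omega$. On each day, consult a finite set of forecasters that holds at least $3\Omega/4$ of the weight. Combine their plans with multipliers $4\omega_\theta/\Omega$. If $B\ge m$, add the runs $(a,S_0,B/m)$ for $a\in[m]$, each with weight 1. The combined plan has size at most $5B$.

Call the day a *mistake at $B$* if this plan does not cover $S_t$. This is known once $S_t$ is revealed, whether or not the plan was executed. There are no mistakes at budgets $B\ge D$.

On a mistake, the consulted forecasters that cover $S_t$ hold less than $\Omega/4$. Those that do not cover it therefore hold at least $\Omega/2$, and we halve their weights. Suppose there are $M_B$ mistakes, and $\theta$ fails to cover at budget $B$ on $M_{\theta,B}$ days. Then $\pi_\theta2^{-M_{\theta,B}}\le(3/4)^{M_B}$, so $M_B\le3M_{\theta,B}+4\ln(1/\pi_\theta)$. Summing over $B<D$ gives

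$$
\sum_BB\,M_B\le3\,\mathrm{Loss}(\theta)+8D\ln(1/\pi_\theta). \tag{5}
$$

**Sampling.** Try $B=1,2,4,\dots$ until a run succeeds. At budget $B$, perform each run of weight $z$ in the combined plan independently with probability $\min(1,2z)$. The expected cost is at most $10B$. If the plan covers $S_t$, the probability of failure is at most $e^{-2}<1/4$.

Let $q_B$ be the probability of reaching budget $B$ on a given day, and let $I_B$ indicate a mistake at $B$. Then $q_1=1$ and $q_{2B}\le I_B+q_B/4$. Since $I_B=0$ for large $B$, the sum $\sum_BBq_B$ is finite, and

$$
\sum_BBq_B\le1+2\sum_BBI_B+\frac12\sum_BBq_B.
$$

The expected cost of the day is therefore at most $20+40\sum_BBI_B$. Summing over days and using (5) proves the bound.

**Derandomization.** Let $m=p=1$, and take a finite plan of size $\sigma$. We find runs of total cost at most $3\sigma$ such that every covered point is found by one of them. Repeat the following step.

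Scan the runs of positive weight by decreasing cost. Keep $(P,r)$ if $d(P,P')>r+r'$ for every run $(P',r')$ already kept. Then subtract the same amount $\epsilon$ from the weights of all kept runs. Choose $\epsilon$ as large as possible, subject to the weights staying nonnegative and the sum of the $\epsilon$'s so far being at most 1.

Stop when the $\epsilon$'s sum to 1 or no weight remains. Every step except possibly the last sets a weight to zero, so the process ends.

At most one kept run succeeds on any given point. Hence, at the start of each step, every originally covered point still has a successful run of positive weight. By the scanning rule, that point is within $3r'$ of the centre of some kept run $(P',r')$.

If no point is covered, there is nothing to do. Otherwise the $\epsilon$'s sum to 1, and the $\epsilon$-weighted average cost of the kept families is at most $\sigma$. Take the cheapest family and triple its running times.

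Used in place of sampling, this costs at most $15B$ at budget $B$, and it fails only on mistakes. A day then costs at most $15+30\sum_BBI_B$, and (5) applies as before. ∎

## Appendix B. Proof of Theorem 2

**The forecaster.** Treat each $y\in\{1,2,4,\dots\}$ separately. For $a\in[m]$ and $r\in\{1,2,4,\dots,y\}$, keep a finitely supported measure $\mu_{a,r}$ on $X$. Initially it has mass $r/(2my)$ at $S_0$. Write $|\mu|$ for total mass, and define

$$
f_{a,r}(x)=\int\Big(1+\frac{d_a(P,x)}{r^{1/p}}\Big)^{-2}d\mu_{a,r}(P),\qquad Z=\sum_{a,r}|\mu_{a,r}|,\qquad M=\sum_{a,r}\frac ry|\mu_{a,r}|.
$$

Initially $M\le Z\le1$, and we will maintain $M\le4$.

For an atom of $\mu_{a,r}$ of mass $z$ at $P$, include the runs $(a,P,sr)$ with weights $4z/s^2$, for $s=1,2,4,\dots$. The resulting plan has size $8yM\le32y$. Issue it at budget $32y$, and issue empty plans at budgets below 32.

Put $u=d_a(P,x)/r^{1/p}$, and take the least such $s$ with $s\ge u$. Its run succeeds on $x$, since $u^p\le s^p\le s$. Also $s\le2(1+u)$, so its weight is at least $z/(1+u)^2$. Hence the plan covers $x$ whenever $\sum_{a,r}f_{a,r}(x)\ge1$.

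Call day $t$ a *miss* if $\sum_{a,r}f_{a,r}(S_t)<1$. On a miss, perform two steps.

1. Add mass $(e-1)f_{a,r}(S_t)$ at $S_t$ to each $\mu_{a,r}$.
2. Multiply each $\mu_{a,r}$ by $e^{-\lambda_tr/y}$, with the least $\lambda_t\ge0$ that makes $M\le4$.

Let $N_y$ be the number of misses. Step 1 adds less than 2 to $Z$. During step 2, $dZ/d\lambda=-M\le-4$. Therefore

$$
\sum_t\lambda_t\le(1+2N_y)/4. \tag{6}
$$

**Counting misses.** Round the shares as in (4), which multiplies $V$ by at most 4, and call the rounded shares $w_j$. With $z_j$ as in Lemma 5, put

$$
\Psi=\sum_{j:\,w_jy\ge1}\big(1-\ln f_{a_j,w_jy}(z_j)\big)^+.
$$

Initially $\Psi\le k\ln(8ekm)$. It changes in three ways.

- Moving $z_j$ by $\delta$ raises $\Psi$ by at most $2\ln(1+\delta/(w_jy)^{1/p})$. This follows from $1+u+v\le(1+u)(1+v)$.
- Step 1 raises no term. If $w_{j(t)}y\ge1$, it multiplies the owner's value of $f$, which was below 1, by $e$. The owner's term then falls by exactly 1.
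- Step 2 raises $\Psi$ by at most $\lambda_t\sum_jw_j\le\lambda_t$.

Let $J_y$ be the number of days with $w_{j(t)}y<1$. Since $\Psi\ge0$, these facts and (6) give

$$
N_y\le2J_y+4\sum_t\ln\Big(1+\frac{\delta_t}{(w_{j(t)}y)^{1/p}}\Big)+O(k\log2km). \tag{7}
$$

**Summing over scales.** We have $\sum_yyJ_y\le2\sum_t1/w_{j(t)}$. For $\delta>0$, the substitution $\xi=wy/\delta^p$ gives

$$
\sum_yy\ln\Big(1+\frac\delta{(wy)^{1/p}}\Big)=\frac{\delta^p}w\sum_\xi\xi\ln\big(1+\xi^{-1/p}\big).
$$

Here $\xi$ runs through a geometric progression of ratio 2. The terms with $\xi\ge1$ are at most $\xi^{1-1/p}$. The terms with $\xi<1$ are at most $\xi(\ln2+p^{-1}\ln(1/\xi))$. Because $p<1$, both series are bounded by a constant depending only on $p$.

Multiply (7) by $32y$, sum over $32y<D$, and add $32T$ for the empty plans. This gives $\mathrm{Loss}=O_p(V)+O(k\log(2km)D)$. Lemma 2, applied to this single forecaster, completes the proof. ∎

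## Appendix C. Proof of Theorem 3

**The space.** Let $X=\mathcal T^k$, and let $d_j$ be the tree distance in coordinate $j$. All coordinates of $S_0$ are the root. Thread $j$ uses solver $j$ and share $1/k$.

Fix nested partitions of $[k]$ into *blocks*. Blocks of depth 0 are singletons, and a block of depth $i\le n$ is a union of $n$ blocks of depth $i-1$. Define

$$
B_n=\ell_n=n,\qquad B_i=(n+1)^2B_{i+1},\quad\ell_i=(n+1)B_{i+1}\quad(i<n),\qquad A_i=(1+1/n)B_i.
$$

Then $B_i=\ell_i+n^2A_{i+1}$ for $i<n$.

A *token* $u$ of depth $i$ has a block of depth $i$, and a position $x_j(u)\in\mathcal T$ for every $j$ in that block. It also has a hidden *owner* in the block. At depth 0 there is one token for each thread, placed at the root.

To *request* $u$ is to present the following solution. Coordinate $j$ is $x_j(u)$ if $j$ is in the block of $u$. Every other coordinate is a fresh child of the root at distance $kB_1$. The portfolio assigns this day to the owner of $u$.

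**The sequence.** The procedure $\mathrm{Phase}(i)$ receives $k$ tokens of depth $i-1$, with $n^{i-1}$ tokens on each block of that depth.

1. *Shuffle.* By a fixed rule, split these old tokens into $k/n$ teams. Each team has one token from each of the $n$ sub-blocks of a depth-$i$ block. For each team, create $n$ new tokens on that block, and draw a secret uniform bijection $\sigma$ from the new tokens to the old ones. The owner of $u$ is the owner of $\sigma(u)$. For each $j$ in the block, the *$j$-parent* of $u$ is the old token $v$ of the team whose block contains $j$. Let $x_j(u)$ be a fresh child of $x_j(v)$ at distance $\ell_i$.
2. *Recurse.* If $i<n$, call $\mathrm{Phase}(i+1)$ on the new tokens $n^2$ times in succession.
3. *Unmask.* Perform $n$ rounds, each of which visits the teams in a uniformly random order. On a visit, pick uniformly a new token $u$ of the team that is still masked, and unmask it as follows. Let $v=\sigma(u)$. For each $j$ in the block of $v$, reset $x_j(v)$ to a fresh child of $x_j(u)$ at distance $B_i/n$. Then request $v$.

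An *epoch* is one call of $\mathrm{Phase}(1)$ on tokens placed at the root. By downward induction on $i$, positions have descended by $B_i$ when step 3 begins, and by $A_i$ when it ends.

**Cost of the portfolio.** At each depth, every thread owns exactly one token. During an epoch, the $j$-th coordinates of the solutions assigned to thread $j$ therefore descend along a single path of length $A_1$. Each step has length at least 1. Counting the days, the descent and the return to the root, an epoch adds at most $3A_1$ to $L_j$. So it adds at most $3k^2A_1$ to $V$.

**Cost of one day.** Consider a visit in step 3 of $\mathrm{Phase}(i)$ that lies in the first half of one of the first $n/2$ rounds. Each call has $k/4$ such visits. Reveal to the learner all current positions and all earlier unmaskings.

Positions and requests depend on this call's bijections only through the earlier unmaskings. At least $k/(2n)$ teams remain in the round, and all have the same number of masked tokens, at least $n/2$. Hence the next pair $(u,v)$ is uniform over at least $kn/8$ possibilities.

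Fix a run $(j,P,r)$ with $r<kB_1$. Almost surely, it succeeds only if $j$ is in the block of $v$, $r\ge B_i/n$, and $x_j(u)$ is within $r$ of the $j$-th coordinate of $P$. For each $u$, at most one $v$ meets the first condition. We claim that, for $r\ge B_i/n$, at most $nr/B_i$ masked tokens meet the last.

The depth-$i$ tokens whose block contains $j$ are the leaves of an $n$-ary tree under the $j$-parent relation. Suppose that two masked ones first have different ancestors at depth $i'$. If $i'=i$, their $j$-th positions are $2B_i$ apart. If $i'<i$, these positions descend from distinct children at distance $\ell_{i'}$ from one vertex, and $\ell_{i'}\ge n^{i-i'}B_i$. In both cases they are at least $2n^{i-i'}B_i$ apart.

Let $s\ge0$ be the least integer with $r<n^sB_i$. The masked tokens in a ball of radius $r$ then share their ancestor at depth $\max(i-s,0)$, so there are at most $n^s$ of them. Also $r\ge n^{s-1}B_i$, by minimality if $s\ge1$ and by assumption if $s=0$. This proves the claim.

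The run therefore succeeds with probability at most $8r/(kB_i)$. This bound is trivial when $r\ge kB_1$. By Fact 1, the day costs at least $kB_i/32$ in expectation.

**Cost of an epoch.** An epoch contains $n^{2(i-1)}$ calls of $\mathrm{Phase}(i)$, and

$$
A_1=(1+1/n)^{2i-1}\,n^{2(i-1)}B_i\le e^2\,n^{2(i-1)}B_i.
$$

Its expected cost is therefore at least

$$
\sum_{i=1}^nn^{2(i-1)}\cdot\frac k4\cdot\frac{kB_i}{32}\ge\frac{n\,k^2A_1}{128e^2}.
$$

Repeat independent epochs. The quantity $D\le k(1+A_1)$ stays bounded, and each epoch adds at most $3k^2A_1$ to $V$. The competitive ratio is thus at least $n/(384e^2)$. ∎
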